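# PROVING THE TWO-TIME-SCALE RISK BOUND WITH ONE TELESCOPING INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the main theorem of *Learning Two-Time-Scale Representations for Large Scale Recommendations* [2TS]. The theorem bounds the excess risk of a recommender that trains user embeddings offline and then adapts them online. Its original proof imports a convergence theorem for strongly convex stochastic gradient descent (SGD), which rests on solving a recurrence by induction. We remove this ingredient. Once the offline error is multiplied by the number of samples seen, both stages follow from the same one-line inequality. The algorithms, assumptions and constants are unchanged, and the argument also bounds the offline error independently of the radius of the parameter set. We also correct an off-by-one error in the stated optimal threshold.

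## 1 INTRODUCTION

A recommender can start adapting to a user from her own estimated embedding or from the population mean. The first choice improves as her history grows, and the second does not. Theorem 2.1 of [2TS] turns this comparison into a risk bound and an optimal threshold between *active* and *inactive* users.

Its proof has an easy half and a harder half. The online half is a telescoping sum. The offline half needs the $1/(T+1)$ rate for the last iterate of SGD, which is quoted from Nemirovski et al. (2009). We show that the easy argument proves both.

**One inequality.** If $\|u_k\|\le\|u_{k-1}-v_k\|$ for $k=1,\dots,n$, then squaring and adding gives

$$\|u_n\|^2+2\sum_{k=1}^n u_{k-1}^\top v_k\;\le\;\|u_0\|^2+\sum_{k=1}^n\|v_k\|^2. \tag{1}$$

**Two uses.** Online, we drop the first term on the left, and the second bounds the regret. Offline, we drop the second term, which has nonnegative mean, and the first bounds the estimation error.

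This note makes two contributions:

- **A simpler proof.** We obtain the theorem, with the explicit constant of its detailed version (Theorem A.1 of [2TS]), without a strong convexity inequality, a recurrence to solve, or a quoted convergence result (Section 3 and Appendix A).
- **Two refinements.** We give a radius-free offline bound and determine all optimal thresholds (Section 2.2).

## 2 THEORETICAL RESULT: WHAT IS TO BE PROVED?

### 2.1 SETTING: OFFLINE TRAINING AND ONLINE ADAPTATION

We work in Setting (A) of [2TS]. Fix $c,B_x,B_\phi>0$ and $\alpha>1$. Norms are Euclidean, and $\Pi$ is the projection onto $\Phi=\{\phi\in\mathbb R^d:\|\phi\|\le B_\phi\}$.

**One user.** A user is a distribution $\mu$ of pairs $z=(x,y)$ with $\|x\|\le B_x$ and $y\in\{0,1\}$. With $\sigma(s)=1/(1+e^{-s})$, the loss and its gradient are

$$\ell(\phi,z)=-y\,x^\top\phi+\log(1+e^{x^\top\phi})+\tfrac c2\|\phi\|^2,\qquad \nabla\ell(\phi,z)=(\sigma(x^\top\phi)-y)\,x+c\phi.$$

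Thus $\ell$ is convex, and $\|\nabla\ell\|\le B:=B_x+cB_\phi$ on $\Phi$. The true embedding $\phi_\mu^*$ minimizes $\mathcal R_\mu(\phi)=\mathbb E_{z\sim\mu}\ell(\phi,z)$ over $\Phi$.

**The population.** The user is drawn as $\mu\sim p_u$. Put $m=\mathbb E\phi_\mu^*\in\Phi$ and $\mathrm{Var}_m=\mathbb E\|\phi_\mu^*-m\|^2$. Independently, a history length $T\ge0$ is drawn with probability

$$p(T)=\frac{(T+1)^{-\alpha}}{\zeta(\alpha,1)},\qquad\text{where }\zeta(a,b)=\sum_{i\ge0}(i+b)^{-a}.$$

Given $\mu$ and $T$, the training samples $z_1,\dots,z_T$ and test samples $z'_1,\dots,z'_N$ are independent draws from $\mu$.

**The algorithm.** The offline stage is projected SGD:

$$w_0=0,\qquad w_k=\Pi\Big[w_{k-1}-\tfrac1{ck}\nabla\ell(w_{k-1},z_k)\Big].$$

This is the schedule $\theta/k$ of Nemirovski et al. (2009), which [2TS] invokes with $\theta=1/c$ (see Appendix A.2). Given an integer threshold $t^*\ge0$, the online stage is

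$$\phi^1=\begin{cases}w_T,&T\ge t^*\text{ (active)},\\ m,&T<t^*\text{ (inactive)},\end{cases}\qquad \phi^{t+1}=\Pi\big[\phi^t-\gamma\nabla\ell(\phi^t,z'_t)\big].$$

Its expected excess risk is

$$\mathcal E=\mathbb E\,\frac1N\sum_{t=1}^N\big[\ell(\phi^t,z'_t)-\ell(\phi^*_\mu,z'_t)\big].$$

### 2.2 THE THEOREM AND ITS IMPLICATIONS

The constant in [2TS] is $\bar Q=\mathbb E\max\{B^2/c^2,\|\phi_\mu^*\|^2\}$. Since $\|\phi_\mu^*\|\le B_\phi<B/c$, we have

$$\bar Q=B^2/c^2>B_\phi^2\ge\mathrm{Var}_m.$$

**Theorem 2.1.** *Define*

$$\beta(t^*)=\frac{\zeta(\alpha+1,t^*+1)}{\zeta(\alpha,1)}\,\bar Q+\Big(1-\frac{\zeta(\alpha,t^*+1)}{\zeta(\alpha,1)}\Big)\mathrm{Var}_m.$$

*(i) For all $t^*\ge0$, $N\ge1$ and $\gamma>0$,*

$$\mathcal E\le\frac{\beta(t^*)+\gamma^2B^2N}{2\gamma N}.$$

*(ii) This bound is smallest at $\gamma=B^{-1}\sqrt{\beta(t^*)/N}$, where it reads $\mathcal E\le B\sqrt{\beta(t^*)/N}$.*

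*(iii) Suppose $\mathrm{Var}_m>0$, and let $\rho=\bar Q/\mathrm{Var}_m$. Then $\beta$ is minimized by making a user active exactly when $T>\lfloor\rho\rfloor-1$, that is, by $t^*=\lfloor\rho\rfloor$. If $\rho$ is an integer, $t^*=\rho-1$ is also a minimizer. There are no others.*

**Implication 1: The printed threshold needs a strict inequality.** Eq. 7 of [2TS] gives the threshold $\lfloor\rho\rfloor-1$. This value is optimal if "active" means $T>t^*$, the convention of that paper's Appendix C. Under the convention $T\ge t^*$ of its Eq. 4, the value is one too small unless $\rho$ is an integer. Part (iii) settles both conventions.

**Implication 2: The offline error has a radius-free bound.** The proof shows that $\mathbb E\|w_T-\phi_\mu^*\|^2\le B_x^2/(c^2T)$ for every fixed $T\ge1$. This improves on $\bar Q/(T+1)$ whenever $T\ge B_x/(2cB_\phi)$.

## 3 METHODOLOGY OF THE PROOF

Fix a user, and write $\phi^*=\phi_\mu^*$ and $e_k=\mathbb E\|w_k-\phi^*\|^2$.

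**The usual route.** The result quoted in [2TS] uses strong convexity to derive

$$e_k\le(1-2/k)\,e_{k-1}+\bar Q/k^2.$$

One then guesses the rate and verifies it by induction. The first step needs a separate argument because its coefficient is negative. Indeed, $e_0=0$ and $e_1=\bar Q$ satisfy the recurrence but violate the target $e_1\le\bar Q/2$.

**Rescaling.** In step $k$, the regularizer shrinks the iterate by exactly the factor $(k-1)/k$. Passing to $u_k=ck(w_k-\phi^*)$ cancels both this factor and the step size. What remains is a walk with increments of norm at most $B$ that, on average, do not point outward. By (1), its mean squared length after $T$ steps is at most $TB^2$, so $e_T\le\bar Q/T$.

This already suffices for the main-text theorem of [2TS], where the constant is unspecified. A few more lines recover the exact constant of the detailed version. The online regret bound and the averaging over users are the standard steps also used in [2TS].

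## 4 RELATED WORK

**Last-iterate bounds for SGD.** The recurrence argument is that of Nemirovski et al. (2009). Rakhlin et al. (2012, Lemma 1) start the induction at the third iterate and obtain a constant four times larger. These results cover general strongly convex objectives, whereas we use the form of the regularized logistic loss.

**Telescoping proofs.** Lacoste-Julien et al. (2012) also telescope. With steps $1/(ck)$ their bound loses a logarithm, and with steps $2/(c(k+1))$ it is $4\bar Q/(T+1)$. Gower et al. (2019, Theorem 3.2) telescope $k^2e_k$ under a schedule chosen for that purpose. Neither gives the required bound for the algorithm above.

**Perceptrons and approachability.** Inequality (1) is the classical computation behind Blackwell (1956), Novikoff (1962) and Zinkevich (2003). Discarding a cross term with a favorable conditional mean is Blackwell's idea. The substitution $ck\,w_k$ is known for unprojected SGD (Shalev-Shwartz & Ben-David, 2014, Chapter 14). The closest use is by Panagiotakopoulos & Tsampouka (2013), who turn hinge-loss SGD into a perceptron and bound $\|w_k\|$. We center the substitution at $\phi^*$, which accommodates the projection and bounds the estimation error.

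**Learning-to-learn.** Risk bounds governed by the variance of the task optima appear in Denevi et al. (2019) and Khodak et al. (2019).

## 5 CONCLUSION

The two stages of the two-time-scale analysis need only one tool. After the offline error is rescaled, the two terms on the left of (1) control the training error and the adaptation regret, and the theorem follows with its original constants.

## REFERENCES

[2TS] *Learning Two-Time-Scale Representations for Large Scale Recommendations.* Manuscript.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6:1–8, 1956.

G. Denevi, C. Ciliberto, R. Grazzi, and M. Pontil. Learning-to-learn stochastic gradient descent with biased regularization. arXiv:1903.10399, 2019.

R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, and P. Richtárik. SGD: General analysis and improved rates. arXiv:1901.09401, 2019.

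M. Khodak, M.-F. Balcan, and A. Talwalkar. Adaptive gradient-based meta-learning methods. arXiv:1906.02717, 2019.

S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 19(4):1574–1609, 2009.

A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

C. Panagiotakopoulos and P. Tsampouka. The stochastic gradient descent for the primal L1-SVM optimization revisited. arXiv:1304.6383, 2013.

A. Rakhlin, O. Shamir, and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012. arXiv:1109.5647.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning.* Cambridge University Press, 2014.

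M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A THE PROOF: WHY IS ONE INEQUALITY ENOUGH?

Write $\phi^*=\phi^*_\mu$. Since $\Phi$ is convex and contains $\phi^*$, projection onto $\Phi$ does not increase the distance to $\phi^*$.

**Proposition A.1.** *Fix $\mu$ and $T$, and let $e_T=\mathbb E\|w_T-\phi^*\|^2$. Then $e_T\le B_x^2/(c^2T)$ if $T\ge1$, and $e_T\le\bar Q/(T+1)$ for all $T\ge0$.*

*Proof.* We have $e_0\le B_\phi^2\le\bar Q$, so assume $T\ge1$. Put

$$u_k=ck\,(w_k-\phi^*),\qquad v(w,z)=\nabla\ell(w,z)-c(w-\phi^*)=(\sigma(x^\top w)-y)\,x+c\phi^*.$$

Then $u_0=0$, and the update gives

$$\|u_k\|\le\big\|ck\,(w_{k-1}-\phi^*)-\nabla\ell(w_{k-1},z_k)\big\|=\|u_{k-1}-v(w_{k-1},z_k)\|.\tag{2}$$

*Sign.* Fix $w\in\Phi$. As $\sigma$ is increasing, $(x^\top w-x^\top\phi^*)\big(\sigma(x^\top w)-\sigma(x^\top\phi^*)\big)\ge0$. Hence

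$$\mathbb E_z\,(w-\phi^*)^\top v(w,z)\;\ge\;\mathbb E_z\,(w-\phi^*)^\top v(\phi^*,z)=(w-\phi^*)^\top\nabla\mathcal R_\mu(\phi^*)\;\ge\;0.\tag{3}$$

Bounded gradients justify differentiating under the expectation. The last inequality holds because $\phi^*$ minimizes $\mathcal R_\mu$ on the segment from $\phi^*$ to $w$.

*Size.* At $w=0$, (3) says that $\mathbb E_z\,\phi^{*\top}v(0,z)\le0$. Therefore

$$\mathbb E_z\|v(0,z)\|^2\le\mathbb E_z\|v(0,z)-c\phi^*\|^2=\mathbb E_z\|(\tfrac12-y)x\|^2\le(B_x/2)^2.$$

Also $\|v(w,z)-v(0,z)\|=|\sigma(x^\top w)-\tfrac12|\,\|x\|\le B_x/2$. The triangle inequality in $L^2$ gives

$$\mathbb E_z\|v(w,z)\|^2\le B_x^2.\tag{4}$$

*Sum.* Apply (1) to (2) and take expectations. Since $z_k$ is independent of $w_{k-1}$, (3) and (4) hold conditionally with $w=w_{k-1}$. Every cross term thus has nonnegative mean, and

$$c^2T^2e_T=\mathbb E\|u_T\|^2\le TB_x^2.$$

This is the first claim. It implies $c\sqrt{e_T}\le B_x$, while the diameter of $\Phi$ gives $c\sqrt{e_T}\le2cB_\phi$. Hence

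$$c^2(T+1)e_T=c^2Te_T+c^2e_T\le B_x^2+2cB_xB_\phi\le B^2.\qquad\square$$

### A.1 PROOF OF THEOREM 2.1

(i) The vectors $u_t=\phi^{t+1}-\phi^*$ and $v_t=\gamma\nabla\ell(\phi^t,z'_t)$ satisfy the hypothesis of (1). Convexity of $\ell$ and (1) give

$$2\gamma\sum_{t=1}^N\big[\ell(\phi^t,z'_t)-\ell(\phi^*,z'_t)\big]\le2\sum_{t=1}^Nu_{t-1}^\top v_t\le\|\phi^1-\phi^*\|^2+\gamma^2B^2N.\tag{5}$$

By Proposition A.1 and the independence of $T$ and $\mu$,

$$\mathbb E\|\phi^1-\phi^*\|^2\le\sum_{T\ge t^*}p(T)\frac{\bar Q}{T+1}+\sum_{T<t^*}p(T)\,\mathrm{Var}_m=\beta(t^*),\tag{6}$$

where the equality is the definition of $\zeta$. Take expectations in (5) and divide by $2\gamma N$.

(ii) We have $\beta(t^*)/(2\gamma N)+\gamma B^2/2\ge B\sqrt{\beta(t^*)/N}$, with equality exactly when the two summands agree. This happens at the stated $\gamma$.

(iii) By the sum formula in (6),

$$\beta(t+1)-\beta(t)=p(t)\Big(\mathrm{Var}_m-\frac{\bar Q}{t+1}\Big).$$

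This difference is negative for $t+1<\rho$, zero for $t+1=\rho$, and positive for $t+1>\rho$. The minimizers are therefore as stated. $\square$

### A.2 DETAILS FOR THE STATEMENT IN SECTION 2

These remarks compare Theorem 2.1 with the printed text of [2TS]. The proof does not use them.

**Offline step size.** [2TS] calls $\theta=1/c$ the step size, but the result it cites uses steps $\theta/k$. A constant step would make its Proposition A.1 false. Take $d=c=B_x=B_\phi=1$, $x=1$, and $y$ a fair coin, so that $\phi^*=0$. A constant step $1$ gives $|w_k|=|y_k-\sigma(w_{k-1})|\ge\sigma(-1)>1/4$ for all $k\ge1$.

**Prefactor.** Eq. 14 of [2TS] has the prefactor $1/B$, whereas its Eq. 6 has $B$. Substituting the stated step size gives $B$.

**Threshold.** Non-integer values of $\rho$ do occur: enlarging $B_x$ with the users fixed increases $\bar Q$ continuously and leaves $\mathrm{Var}_m$ unchanged. For such $\rho$, part (iii) gives $\beta(\lfloor\rho\rfloor)<\beta(\lfloor\rho\rfloor-1)$, so the correction in Implication 1 is necessary.
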